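# A Sharp Window of Sample Sizes for Learning Linear Bayesian Networks from the Sample Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that learn a linear Bayesian network from the sample covariance matrix impose a condition on the error variances, because the population covariance matrix does not determine the edge directions. This study shows that, for non-Gaussian errors, whether such a condition is needed depends on the sample size. Consider a sparse network on $p$ nodes whose errors are sub-Gaussian with excess kurtosis at least $\kappa$ in absolute value. Under standard regularity conditions, the sample covariance matrix alone determines the whole directed graph with high probability when

$$\kappa^{-2}\log p\;\lesssim\; n\;\lesssim\;\kappa^{2}p .$$

For all small $\kappa$, both ends of this window are optimal up to constant factors. Above the window, there are networks on which every covariance-based method gets almost half of the edges wrong. Hence, a larger sample can turn a solvable problem into an unsolvable one. Recovery is also established for errors with bounded moments.

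## 1. Introduction

Linear Bayesian networks (BNs) describe each variable as a linear function of its parents plus an independent error. Algorithms that orient all edges of such a network fall mostly into two groups.

The first group uses second moments together with a restriction on the error variances (Peters and Bühlmann, 2014; Ghoshal and Honorio, 2018; Chen et al., 2019; Park, 2020). The second group leaves the variances free and assumes non-Gaussian errors (Shimizu et al., 2006; Wang and Drton, 2020; Oh et al., 2025). It needs the individual observations, from which it computes higher moments or independence measures.

The Bayesian algorithm of Hwang et al. (2023) belongs to the first group. Its likelihood is Gaussian, so it sees the data only through the sample covariance matrix $\widehat\Sigma$, and it relies on a minimum gap between diagonal entries of inverse covariance matrices. However, it is designed for $p\gg n$ and is analyzed and tested with non-Gaussian errors. This combination raises a question. *When the errors are non-Gaussian, does a method that sees only $\widehat\Sigma$ need the gap at all?*

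One expects that it does, since Markov equivalent graphs can share the population covariance matrix $\Sigma$. This study shows that the expectation is correct only for large $n$. If the excess kurtoses are at least $\kappa$ in absolute value and $\kappa^{-2}\log p\lesssim n\lesssim\kappa^2p$, then $\widehat\Sigma$ determines every edge and its direction, even when $\Sigma$ determines no direction. Recovery is impossible in general on either side of this window. The results concern information, and the proposed algorithm is not computationally efficient.

Section 2 fixes the model and reviews earlier work, and Section 3 describes the algorithm. Section 4 states the theorems and illustrates them. Section 5 compares them with known guarantees, and Section 6 concludes. All proofs are in the appendices.

## 2. Background

### 2.1 Linear Bayesian Networks

Let $G$ be a directed acyclic graph on $\{1,\dots,p\}$, with $p\ge2$. A linear BN is given by

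$$X=BX+(\sigma_1\xi_1,\dots,\sigma_p\xi_p)^\top ,$$

where $B_{jk}\neq0$ exactly when $k\to j$ is an edge, and $\sigma_j>0$. The $\xi_j$ are independent, with mean zero and variance one.

Put $W=\mathrm{diag}(\sigma_j^{-1})(I-B)$ and $A=W^{-1}$, so that $X=A\xi$ and $\Sigma=AA^\top$. We write $w_j$ for the rows of $W$ and $a_j$ for the columns of $A$. With $\kappa_j=\mathbb E\xi_j^4-3$, the fourth cumulant tensor of $X$ is

$$\mathcal K=\sum_{j=1}^p\kappa_j\,a_j^{\otimes4}.$$

Fix $M\ge2$. Following Hwang et al. (2023), we consider two types of errors.

- **Sub-Gaussian linear BN:** $\mathbb Ee^{t\xi_j}\le e^{Mt^2/2}$ for all $j$ and $t$.
- **$4m$-th bounded-moment linear BN:** $\mathbb E\xi_j^{4m}\le M$ for all $j$, where $m\ge2$ is an integer.

The rows of $\mathbf X\in\mathbb R^{n\times p}$ are independent copies of $X$, and $\widehat\Sigma=\mathbf X^\top\mathbf X/n$. An estimator is *covariance-based* if it is a possibly randomized function of $(n,\widehat\Sigma)$. This includes every Bayesian procedure with a centered Gaussian likelihood, whatever its prior.

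For a matrix $Z$, the $j$-th column is $Z_j$ and the spectral norm is $\|Z\|_2$. The largest absolute entry of a tensor is $\|\cdot\|_{\max}$. Integrals over the orthogonal group $\mathbb O(n)$ use the Haar probability measure.

### 2.2 Approaches to an Unknown Rotation

The matrix $\widehat\Sigma$ determines $\mathbf X$ up to left multiplication by an element of $\mathbb O(n)$. Undoing a rotation by means of fourth moments is the principle of independent component analysis (ICA; Comon, 1994) and of Varimax (see Rohe and Zeng, 2023). We apply it to the $n$ observations, with the $p$ variables serving as samples. Auddy and Yuan (2023) show that ICA with i.i.d. samples has sample complexity linear in the dimension, which suggests the scale $n\asymp p$.

Here the variables are dependent and have different laws. Moreover, each variable both helps to choose the rotation and must be analyzed accurately afterwards. We therefore draw the rotation from a Gibbs distribution. This is the exponential mechanism of McSherry and Talwar (2007), and the use of such stability against overfitting follows Dwork et al. (2015).

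## 3. Algorithm

The algorithm places a uniform prior on the lost rotation and draws from a generalized posterior that rewards large fourth cumulants.

For $v\in\mathbb R^n$, let $\langle v\rangle=n^{-1}\sum_iv_i$. With entrywise products, define

$$k^0(x,y,z,v)=\langle xyzv\rangle-\langle xy\rangle\langle zv\rangle-\langle xz\rangle\langle yv\rangle-\langle xv\rangle\langle yz\rangle .$$

Let $\bar v$ be the Euclidean projection of $v$ onto the ball $\{\|v\|_6\le\tau n^{1/6}\}$. For $Z\in\mathbb R^{n\times p}$ and $J=(j_1,\dots,j_4)\in\{1,\dots,p\}^4$, put $k_J(Z)=k^0(\bar Z_{j_1},\dots,\bar Z_{j_4})$.

A *packing* is a set of such tuples in which no two tuples share an index. An index may repeat within a tuple. The score is

$$H(Z)=\max_{\text{packings }\mathcal P}\ \sum_{J\in\mathcal P}|k_J(Z)| .$$

Let $\mathcal W$ be the set of matrices $W$ of linear BNs that satisfy Assumptions 1 and 2 below. Set

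$$K=M^4,\qquad \nu^2=32M^2,\qquad \delta=\kappa/(8K^{10}).$$

> **Algorithm 1: Covariance-Based Non-Gaussian Linear BN Learning**
>
> **Input:** $\widehat\Sigma$, $n$, the constants $M,\kappa$, and tuning parameters $\tau,\lambda>0$.
>
> 1. Choose $Y_0\in\mathbb R^{n\times p}$ with $Y_0^\top Y_0=n\widehat\Sigma$. Set $Y=Y_0+\nu N$, where $N$ has independent standard normal entries.
> 2. Draw $\widehat O\in\mathbb O(n)$ with density proportional to $\exp\{\lambda H(OY)\}$.
> 3. Set $\widehat{\mathcal K}_J=k_J(\widehat OY)$ for every $J$.
> 4. Find $W'\in\mathcal W$ and $u'\in\mathbb R^p$ with $\|\widehat{\mathcal K}-\sum_ju'_j(a'_j)^{\otimes4}\|_{\max}\le\delta$, where the $a'_j$ are the columns of $W'^{-1}$.
>
> **Return:** the graph $\widehat G$ of $W'$, or the empty graph if no such pair exists.

The noise in Step 1 leaves fourth cumulants unchanged and provides concentration even for discrete errors. The packing limits the influence of any one variable on the rotation.

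## 4. Theoretical Results

**Assumption 1 (Dependency).** The smallest eigenvalue of $\Sigma$ is at least $1/M$, and $\max_j\sum_k|\Sigma_{jk}|\le M$.

**Assumption 2 (Minimum signal).** Every nonzero entry of $B$ is at least $1/M$ in absolute value.

**Assumption 3 (Non-Gaussianity).** For some $\kappa\in(0,1]$, we have $|\kappa_j|\ge\kappa$ for all $j$.

For a suitable $M$, Assumptions 1 and 2 follow from the dependency, minimum signal and operator norm assumptions of Hwang et al. (2023). They bound the degrees of $G$ in terms of $M$ (Lemma 1).

Assumption 3 takes the place of their minimum gap assumption. The error laws are unknown and may differ between nodes, and the kurtoses may have different signs. Neither faithfulness nor any ordering of variances is assumed.

**Theorem 1 (Recovery).** *Suppose that Assumptions 1–3 hold. With $\tau$ and $\lambda$ chosen as in Appendix A, Algorithm 1 satisfies the following.*

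- *For a sub-Gaussian linear BN, there are $C,c>0$ depending only on $M$ such that, if $C\kappa^{-2}\log p\le n\le c\kappa^2p$, then*
$$\Pr(\widehat G=G)\ge1-2\exp(-c\kappa^2n).$$
- *For a $4m$-th bounded-moment linear BN, there are $C,c>0$ depending only on $(M,\kappa,m)$ such that, if $n\le cp$, then*
$$\Pr(\widehat G=G)\ge1-Cp/n^m .$$

For the converse, split the nodes into $r=\lfloor p/2\rfloor$ pairs. If $p$ is odd, the remaining node is isolated and has variance one. A vector $\theta\in\{0,1\}^r$ selects a parent $j$ and a child $k$ in each pair, and

$$X_j=\xi_j,\qquad X_k=\tfrac12X_j+\tfrac{\sqrt3}{2}\xi_k . \tag{1}$$

All errors have the law of

$$\xi=(1+\sqrt\kappa\,s)^{1/2}g, \tag{2}$$

where $s\sim\mathrm{Unif}[-1,1]$ and $g\sim N(0,1)$ are independent. Then $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=3+\kappa$. These networks are sub-Gaussian and satisfy Assumptions 1–3 with $M=2$.

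**Theorem 2 (Optimality of the window).** *Let $0<\kappa\le1/400$, and let $\theta$ be uniformly distributed.*

- *If $n\ge6144\,\kappa^2p+2$, every covariance-based estimator has $\Pr(\widehat G=G)\le e^{-p/10}$. Moreover, the expected fraction of true edges that it omits or reverses is at least $1/2-30\kappa$.*
- *If $n\le(\log p)/(32\kappa^2)$, every estimator, even one that sees $\mathbf X$, has $\Pr(\widehat G=G)\le e^{-\sqrt p/12}$.*

Hence, in the sub-Gaussian case, the sample sizes that permit covariance-based recovery are determined up to constants, jointly in $p$ and $\kappa$. The lack of monotonicity in $n$ is possible because the covariance matrix of a subsample cannot in general be computed from that of the full sample.

### 4.1 Illustration

All $2^r$ networks in (1) have the same $\Sigma$. Within each pair, the variances are tied, and so are the diagonal entries of $\Sigma^{-1}$. Thus the directions must be read from the sampling error $\widehat\Sigma-\Sigma$.

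A parent has excess kurtosis $\kappa$, whereas a child has $5\kappa/8$. For a node $l$ outside the pair of $j$, independence gives

$$\mathbb E\big[(n\widehat\Sigma_{jl})^4\mid \mathbf X_j\big]=3(n\widehat\Sigma_{jj})^2+\mathcal K_{llll}\sum_{i=1}^n\mathbf X_{ij}^4 .$$

Therefore, each spurious correlation between $j$ and an unrelated node is a weak measurement of the fourth sample moment of $X_j$. A large network supplies many such measurements. As $n$ grows, the second term becomes negligible relative to the first, and each measurement becomes weaker.

## 5. Comparison to Existing Approaches

The guarantees of Ghoshal and Honorio (2018) and Hwang et al. (2023) require a backward variance condition. Those of Gao et al. (2022) and Daskalakis et al. (2025) require equal error variances. None of them applies to (1). Theorem 1 uses the same input and, for fixed $M$ and $\kappa$, also succeeds at $n\asymp\log p$. On the other hand, those results allow Gaussian errors, track the degree, and remain valid for all large $n$. Theorem 2 shows that the last property requires an assumption beyond non-Gaussianity.

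The non-Gaussian methods of Wang and Drton (2020) and Oh et al. (2025) use the individual observations. For sub-Gaussian errors and small $\kappa$, Theorems 1 and 2 show that these are unnecessary at the optimal sample size. Once $p\ge C\kappa^{-4}\log p$, the smallest sufficient $n$ has order $\kappa^{-2}\log p$, whether one observes $\mathbf X$ or only $\widehat\Sigma$.

Finally, the proof of Theorem 2 compares a non-Gaussian sample covariance matrix with a Wishart matrix. Bubeck and Ganguly (2018) prove a Gaussian approximation in total variation for log-concave entries when $n\gg p^3$, up to logarithms. The bound used here is weaker in kind, but it holds down to $n\asymp\kappa^2p$, where $\widehat\Sigma$ may be singular.

## 6. Summary

This study shows that the sample covariance matrix orients a non-Gaussian linear BN without any variance condition. For sub-Gaussian errors and small $\kappa$, it does so uniformly over the model class exactly in the window $\kappa^{-2}\log p\lesssim n\lesssim\kappa^2p$.

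Several questions remain open. The dependence on $M$, and hence on the degree, has not been optimized, and no optimality is claimed for the bounded-moment rate. It would also be interesting to find the part of the window that is reachable in polynomial time. The computational bounds of Auddy and Yuan (2023) suggest that it ends near $n\asymp\sqrt p$.

## Appendix A. Proof of Theorem 1

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $M$. The lemmas are proved in Appendix C.

**Lemma 1.** *Let $W\in\mathcal W$. Its nonzero entries are at least $1/K$ in absolute value, and each row and column has at most $K$ of them. All rows and columns of $W$ and $W^{-1}$ have $\ell_1$ norm at most $K$.*

The next lemma is a quantitative form of the identifiability argument of Shimizu et al. (2006).

**Lemma 2.** *Let $W,W'\in\mathcal W$ and $u,u'\in\mathbb R^p$, with $\min_j|u_j|\ge\kappa/2$. If*
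$$\Big\|\sum_ju_ja_j^{\otimes4}-\sum_ju'_j(a'_j)^{\otimes4}\Big\|_{\max}\le2\delta,$$
*then $W$ and $W'$ have the same graph.*

**Step 1: Reduction.** Since $Y_0^\top Y_0=\mathbf X^\top\mathbf X$, we have $Y_0=O_0\mathbf X$ for some $O_0=O_0(\mathbf X)\in\mathbb O(n)$. Put

$$Z=\mathbf X+\nu O_0^\top N,\qquad \widehat R=\widehat OO_0 .$$

The matrix $O_0^\top N$ is standard Gaussian and independent of $\mathbf X$, and $\widehat OY=\widehat RZ$. By invariance of Haar measure, $\widehat R$ has conditional density proportional to $e^{\lambda H(RZ)}$ given $Z$.

Let $q(R)=n^{-1}\sum_{i,l}R_{il}^4$. It suffices to establish the event

$$q(\widehat R)\ge\tfrac12\qquad\text{and}\qquad\max_J|k_J(\widehat RZ)-q(\widehat R)\mathcal K_J|\le\delta. \tag{3}$$

On this event, the true $W$ with $u_j=q(\widehat R)\kappa_j$ is feasible in the last step of the algorithm. Lemma 2 then gives $\widehat G=G$.

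The probability of (3) depends only on the law of $Z$. We may therefore take

$$Z=U\widetilde A^\top,\qquad U=[\,\Xi+4\sqrt M\,N',\ N''\,],\qquad\widetilde A=[\,A,\ (\nu^2I-16M\Sigma)^{1/2}\,].$$

Here $\Xi$ is the $n\times p$ matrix of standardized errors, and $N',N''$ are independent standard Gaussian matrices of the same size. The entries of $U$ are independent.

The absolute row sums of $16M\Sigma/\nu^2$ are at most $1/2$. By the binomial series and Lemma 1, all rows and columns of $\widetilde A$ have $\ell_1$ norm at most $K+2\nu$.

Each of the four terms of $k^0$ is multilinear. By Hölder's inequality, it is bounded by $\langle x^2\rangle^{1/2}(\langle y^6\rangle\langle z^6\rangle\langle v^6\rangle)^{1/6}$, and any argument can take the role of $x$. Projection onto a convex set is 1-Lipschitz, so

$$|k_J(Z)-k_J(Z')|\le16\tau^3n^{-1/2}\sum_{j\in J}\|Z_j-Z'_j\|_2,$$

where the sum is over the distinct indices in $J$. Set $b=64(K+2\nu)\tau^3/\sqrt n$. For every fixed $R$, the following two properties result.

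- **(a)** The function $k_J(RZ)$ is $t_l$-Lipschitz in the column $U_l$, with $\sum_lt_l\le b$.
- **(b)** The function $H(RZ)$ is $b$-Lipschitz in each column of $U$, because the tuples of a packing are disjoint. Hence it is $b\sqrt{2p}$-Lipschitz in $U$.

Steps 2 and 3 use only the independence of the entries of $U$ and the following conditions, which are verified in Step 4. First, for some $L$ and every $t$-Lipschitz function $h$ of any subset of these entries,

$$\mathbb Ee^{h-\mathbb Eh}\le e^{Lt^2}. \tag{4}$$

Second, for every fixed $R$ and $J$,

$$|\mathbb Ek_J(RZ)-q(R)\mathcal K_J|\le\delta/2. \tag{5}$$

Third, with the choice $\lambda=\delta/(64Lb^2)$ and the notation $\gamma=\lambda\delta=64L\lambda^2b^2$,

$$\gamma\ge40\log p\qquad\text{and}\qquad\gamma p\ge8n^2. \tag{6}$$

**Step 2: The drawn rotation is informative.** Let $H^*=\max_{\mathcal P}\sum_{J\in\mathcal P}|\mathcal K_J|$. Contracting $\mathcal K$ with $w_j^{\otimes4}$ gives $\kappa_j$. Hence some tuple $J$ inside the support of $w_j$ has $|\mathcal K_J|\ge\kappa/K^4$.

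Each of these $p$ supports meets at most $K^2$ of them, itself included. A greedy choice yields at least $p/K^2$ disjoint supports, and so

$$H^*\ge\kappa p/K^6\ge16\delta p .$$

By (a), (4), (6) and the sub-Gaussian maximal inequality,

$$\mathbb E\max_J|k_J(RZ)-\mathbb Ek_J(RZ)|\le2b\sqrt{L\log(2p^4)}\le\delta/2 .$$

A packing has at most $p$ tuples. Together with (5), this gives

$$|\mathbb EH(RZ)-q(R)H^*|\le\delta p. \tag{7}$$

Let $\mathcal B=\{R\in\mathbb O(n):\|R-I\|_2\le1/16\}$. On $\mathcal B$ we have $q\ge(15/16)^4>3/4$. By volume comparison, a maximal $1/16$-separated subset of $\mathbb O(n)$ has at most $33^{n^2}$ points. The corresponding translates of $\mathcal B$ cover the group, so $\mathcal B$ has measure at least $e^{-4n^2}$.

Let $\bar H$ be the average of $H(RZ)$ over $R\in\mathcal B$. Jensen's inequality gives

$$\int e^{\lambda H(RZ)}dR\ge e^{-4n^2+\lambda\bar H}.$$

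If $q(R)<1/2$, then (7) shows that $H(RZ)-\bar H$ has mean at most $-H^*/4+2\delta p\le-2\delta p$. This difference is $2b\sqrt{2p}$-Lipschitz by (b). Therefore, by (4) and (6),

$$
\begin{aligned}
\Pr\{q(\widehat R)<\tfrac12\}&\le e^{4n^2}\int_{q(R)<1/2}\mathbb Ee^{\lambda(H(RZ)-\bar H)}dR\\
&\le \exp(4n^2-2\gamma p+\gamma p/8)\le e^{-\gamma p}.
\end{aligned}
$$

**Step 3: The drawn rotation overfits no entry.**

**Lemma 3.** *Let $U$ have independent columns satisfying (4). Let $\mathbb E_\Lambda$ denote expectation after reweighting its law proportionally to $e^{\Lambda}$, where $\Lambda$ is $b'$-Lipschitz in each column. If $T$ is $t_l$-Lipschitz in column $l$ and $t=\sum_lt_l$, then for all real $z$,*

$$\mathbb E_\Lambda e^{z(T-\mathbb ET)}\le\exp\{L(|z|t+b')^2\}.$$

Given $\widehat R=R$, the law of $U$ is such a reweighting, with

$$\Lambda=\lambda H(RZ)-\log\int e^{\lambda H(R'Z)}dR' .$$

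By (b), we may take $b'=2\lambda b$. Apply Lemma 3 to $T=k_J(RZ)$ with $z=\pm\lambda$. Markov's inequality gives

$$\Pr\{|T-\mathbb ET|>\delta/2\mid\widehat R=R\}\le2e^{-\gamma/2+9\gamma/64}\le2e^{-\gamma/3}.$$

Here $\mathbb ET$ is the mean without reweighting, to which (5) applies. A union bound over the $p^4$ tuples, combined with Step 2 and (6), shows that (3) fails with probability at most

$$e^{-\gamma p}+2p^4e^{-\gamma/3}\le2e^{-\gamma/5}. \tag{8}$$

**Step 4: Verification of (4)–(6).**

**Lemma 4** (Chen, Chewi and Niles-Weed, 2021, Theorem 2). *Let $\xi,\xi'$ be i.i.d. with $\mathbb E\exp\{(\xi-\xi')^2/v\}\le C_0$, and let $v'>v$. The convolution of the law of $\xi$ with $N(0,v')$ satisfies a log-Sobolev inequality whose constant depends only on $(v,v',C_0)$.*

We use this with $v=8M$ and $v'=16M$. Tensorization and Herbst's argument then give (4), with $L$ depending only on $M$ and $C_0$.

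**Lemma 5.** *For either type of errors and every fixed $R$ and $J$,*

$$|\mathbb Ek_J(RZ)-q(R)\mathcal K_J|\le C(n^{-1}+\sqrt\varepsilon),\qquad\text{where }\varepsilon=\max_j\Pr(\|RZ_j\|_6>\tau n^{1/6}).$$

*Moreover, $\mathbb E\|RZ_j\|_6^6\le C_1n$, with $C_1$ depending only on $M$.*

*Sub-Gaussian errors.* The difference $\xi-\xi'$ has variance proxy $2M$, so we can take $C_0=\sqrt2$. Thus $L$ depends only on $M$.

Choose $\tau=C_1^{1/6}+1$. Since $\|RZ_j\|_6$ is $C$-Lipschitz in $U$, (4) gives $\varepsilon\le\exp(-cn^{1/3})$. The bias in Lemma 5 is then at most $C/n$.

Furthermore, $\gamma$ equals $\kappa^2n$ times a constant depending only on $M$. Hence (5) and (6) hold in the stated window, and (8) proves the first claim.

*Bounded-moment errors.* Constants may now also depend on $\kappa$ and $m$. We may assume $n\ge C\log p$, since otherwise the claim is trivial after enlarging its constant.

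Markov's inequality gives $\varepsilon\le C_1/\tau^6$. Choose a constant $\tau$ for which the bias in Lemma 5 is at most $\delta/4$. Put $\eta=\delta/(16b\sqrt n)$, which is a constant. Choose a constant $t_0$ such that

$$\mathbb E\,\xi_j^2\mathbf 1\{|\xi_j|>t_0\}\le Mt_0^{2-4m}\le\eta^2/2 .$$

Let $\Xi^>$ retain the entries of $\Xi$ that exceed $t_0$ in absolute value, with zeros elsewhere. Apply the Marcinkiewicz–Zygmund inequality of order $2m$ to the centered squares of these entries. It shows that the event

$$\mathcal E=\{\max_j\|\Xi^>_j\|_2\le\eta\sqrt n\}$$

has probability at least $1-Cp/n^m$.

Now condition on $\Xi^>$. The entries of $\Xi$ remain independent, and each is either constant or supported on $[-t_0,t_0]$. By Lemma 4, (4) holds conditionally with a constant $L$.

To check (5), let $\Xi^\circ$ be independent of $\Xi^>$, with independent entries drawn from the error laws conditioned on $[-t_0,t_0]$. We can generate $\Xi$ by overwriting $\Xi^\circ$ with the nonzero entries of $\Xi^>$. Then $\|\Xi_j-\Xi_j^\circ\|_2\le2\|\Xi_j^>\|_2$.

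By (a), both the unconditional mean of $k_J(RZ)$ and, on $\mathcal E$, its conditional mean lie within $2b\eta\sqrt n=\delta/8$ of its mean under $\Xi^\circ$. Thus (5) holds conditionally on $\mathcal E$.

Finally, $\gamma$ is a constant multiple of $n$, so (6) holds for $C\log p\le n\le cp$. The failure probability is at most $Cp/n^m+2e^{-cn}$, which proves the second claim. ∎

## Appendix B. Proof of Theorem 2

Let $\ell$ be the density, relative to $N(0,I_n)$, of $n$ independent draws from (2). For $O\in\mathbb O(n)$, define

$$\psi(O)=\mathbb E_{x\sim N(0,I_n)}\,\ell(x)\ell(Ox),\qquad\Theta(O)=\sum_{i,j}O_{ij}^4 .$$

**Lemma 6.** *If $\kappa\le1/400$, then $\psi(O)\le\exp\{96\kappa^2\Theta(O)\}$ for every $O\in\mathbb O(n)$.*

**Lemma 7.** *If $n\ge3$ and $0\le u\le(n-2)/64$, then $\int e^{u\Theta(O)}dO\le e^{6u}$.*

**Large samples.** Let $P_\theta$ be the law of $\widehat\Sigma$. Let $P_*$ be its law when the errors are replaced by standard normal variables. All the networks share $\Sigma$, so $P_*$ does not depend on $\theta$.

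For an independent Haar matrix $O$, we have

$$n\widehat\Sigma=A_\theta(O\Xi)^\top(O\Xi)A_\theta^\top.$$

Relative to a standard Gaussian matrix with columns $x_j$, the matrix $O\Xi$ has density $\int\prod_j\ell(O^\top x_j)\,dO$. The second moment of this density is $\int\psi(O)^p\,dO$. Data processing and Lemmas 6 and 7, with $u=96\kappa^2p$, give

$$1+\chi^2(P_\theta\,\|\,P_*)\le\exp(576\kappa^2p). \tag{9}$$

Let $G_\theta$ be the graph selected by $\theta$. Two applications of the Cauchy–Schwarz inequality, together with $r\ge p/3$, yield

$$
\begin{aligned}
2^{-r}\sum_\theta P_\theta(\widehat G=G_\theta)&\le e^{288\kappa^2p}\,2^{-r}\sum_\theta P_*(\widehat G=G_\theta)^{1/2}\\
&\le e^{288\kappa^2p}\,2^{-r/2}\le e^{-p/10}.
\end{aligned}
$$

Since the coordinates of $\theta$ are independent, (9) also bounds the mutual information:

$$\sum_iI(\theta_i;\widehat\Sigma)\le I(\theta;\widehat\Sigma)\le\max_\theta\mathrm{KL}(P_\theta\,\|\,P_*)\le1728\kappa^2r .$$

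By the inequalities of Fano and Pinsker, any guess of $\theta_i$ is wrong with probability at least $1/2-\{I(\theta_i;\widehat\Sigma)/2\}^{1/2}$. The average over $i$ is at least $1/2-\sqrt{864}\,\kappa\ge1/2-30\kappa$.

**Small samples.** By (10) below with $n=1$, the $\chi^2$ divergence of (2) from $N(0,1)$ is

$$\mathbb E(1-\kappa ss')^{-1/2}-1\le\kappa^2,$$

where $s'$ is an independent copy of $s$.

Write $h^2=1-\int\sqrt{dP\,dP'}$ for the squared Hellinger distance. It is subadditive over products and is at most $\chi^2/2$. Hence both orientations of a pair are within distance $h\le\kappa$ of the same bivariate normal law, and they are within $2\kappa$ of each other.

By Le Cam's inequality, the Bayes error for one pair is at least

$$\tfrac14(1-4\kappa^2)^{2n}\ge\tfrac14e^{-16\kappa^2n}\ge\frac1{4\sqrt p}.$$

The pairs are independent, so the optimal probability of orienting all of them is at most $(1-1/(4\sqrt p))^r\le e^{-\sqrt p/12}$. ∎

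## Appendix C. Proofs of Lemmas

### C.1 Proof of Lemma 1

Since $\sigma_j^2\le\Sigma_{jj}\le M$, the nonzero entries of $W$ are at least $M^{-3/2}$ in absolute value. Since $W^\top W=\Sigma^{-1}$, every row and column has squared Euclidean norm at most $M$. It therefore has at most $M^4$ nonzero entries and $\ell_1$ norm at most $M^{5/2}$. Finally, $W^{-1}=\Sigma W^\top$ has absolute row and column sums at most $M^{7/2}$. ∎

### C.2 Proof of Lemma 2

Let $P=W'W^{-1}$. The rows and columns of $P$ and $P^{-1}$ have $\ell_1$ norm at most $K^2$.

For $k\ne l$, contract both tensors with $w_j\otimes w_j\otimes w'_k\otimes w'_l$. The first gives $u_jP_{kj}P_{lj}$, and the second gives zero. Thus

$$|P_{kj}P_{lj}|\le4\delta K^4/\kappa=K^{-6}/2 .$$

Let $\rho(j)$ be the position of an entry of largest absolute value in column $j$ of $P$. From $(P^{-1}P)_{jj}=1$, we obtain $|P_{\rho(j),j}|\ge K^{-2}$. All other entries of that column are therefore at most $K^{-4}/2$ in absolute value.

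If some $k$ were outside the range of $\rho$, we would have $1=(PP^{-1})_{kk}\le K^{-2}/2$. Hence $\rho$ is a permutation. From $W'=PW$, it follows that

$$|W'_{\rho(j),l}-P_{\rho(j),j}W_{jl}|\le K^{-3}/2 .$$

If $W_{jl}\ne0$, then $|P_{\rho(j),j}W_{jl}|\ge K^{-3}$, so $W'_{\rho(j),l}\ne0$. If $W_{jl}=0$, then $|W'_{\rho(j),l}|<1/K$, so $W'_{\rho(j),l}=0$.

In particular, $W'_{\rho(j),j}\ne0$ for every $j$. A nontrivial cycle of $\rho$ would thus be a directed cycle in the graph of $W'$. So $\rho$ is the identity, and the supports agree. ∎

### C.3 Proof of Lemma 3

Write $T-\mathbb ET=\sum_lD_l$, where

$$D_l=\mathbb E[T\mid U_{\le l}]-\mathbb E[T\mid U_{<l}]$$

is computed under the original product law. Terms with $t_l=0$ vanish.

Fix $U_{<l}$. Then $D_l$ is a centered $t_l$-Lipschitz function of $U_l$. The reweighted conditional law of $U_l$ has density proportional to $e^{f}$, where $f=\log\mathbb E[e^\Lambda\mid U_{\le l}]$ is $b'$-Lipschitz in $U_l$.

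Apply (4) to the numerator below and Jensen's inequality to the denominator:

$$\mathbb E_\Lambda[e^{ztD_l/t_l}\mid U_{<l}]=\frac{\mathbb E_{U_l}e^{ztD_l/t_l+f}}{\mathbb E_{U_l}e^{f}}\le e^{L(|z|t+b')^2}.$$

By convexity, $e^{z\sum_lD_l}\le\sum_l(t_l/t)e^{ztD_l/t_l}$. Taking expectations completes the proof. ∎

### C.4 Proof of Lemma 5

Each entry of $RZ$ is a linear combination of the independent centered entries of $U$, with coefficients of Euclidean norm at most $C$. Its eighth moment is at most $C$ by the Marcinkiewicz–Zygmund inequality. This gives the last claim of the lemma.

Let $k_J^0$ be the statistic $k_J$ without projection. Row $i$ of $RZ$ has covariance $\Sigma+\nu^2I$ and fourth cumulant tensor $(\sum_lR_{il}^4)\mathcal K$. The second sample moments of $RZ$ equal those of $Z$, and hence have variances at most $C/n$. It follows that

$$|\mathbb Ek^0_J(RZ)-q(R)\mathcal K_J|\le C/n .$$

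Projection onto the $\ell_6$ ball increases no coordinate in absolute value. Hence $|k_J(RZ)|$ and $|k_J^0(RZ)|$ are both at most $4\sum_{j\in J}\langle(RZ_j)^4\rangle$, whose second moment is at most $C$. The two statistics differ with probability at most $4\varepsilon$. By the Cauchy–Schwarz inequality, their means differ by at most $C\sqrt\varepsilon$. ∎

### C.5 Proof of Lemma 6

Put $\alpha=\sqrt\kappa\le1/20$. Let $s$ be uniform on $[-1,1]^{2n}$, and write $S=\mathrm{diag}(s)=\mathrm{diag}(S_1,S_2)$ with $n\times n$ blocks.

Under $N(0,I)$, the product of the relative densities of $N(0,I+P)$ and $N(0,I+P')$ has mean $\det(I-PP')^{-1/2}$, provided $\|P\|_2,\|P'\|_2<1$. Hence

$$\psi(O)=\mathbb E\det(I-\alpha^2S_1O^\top S_2O)^{-1/2}=\mathbb Ee^{F}, \tag{10}$$

where

$$F=-\tfrac12\log\det(I-\alpha S\widetilde O),\qquad\widetilde O=\begin{pmatrix}0&O^\top\\O&0\end{pmatrix}.$$

The matrix $\widetilde O$ is symmetric and orthogonal, with zero diagonal. Let $\Gamma=(\widetilde O-\alpha S)^{-1}$. It is symmetric, satisfies $\|\Gamma\|_2\le2$, and obeys $\Gamma=\widetilde O+\alpha\widetilde OS\Gamma$. Writing $\partial_k=\partial/\partial s_k$, we have

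$$\partial_kF=\tfrac\alpha2\Gamma_{kk},\qquad\partial_\alpha F=\tfrac12\sum_ks_k\Gamma_{kk},\qquad\partial_k\Gamma_{ij}=\alpha\Gamma_{ik}\Gamma_{kj}.$$

Define

$$D=\sum_k\Gamma_{kk}^2,\qquad Q=\sum_{i,j}\Gamma_{ij}^4,\qquad Q_0=\sum_{i,j}\widetilde O_{ij}^4=2\Theta(O).$$

The symmetric matrix $V=(\Gamma_{ij}^2)$ has row sums at most $4$. Thus $\|V\|_2\le4$. Also $\|V\|_F^2=Q$ and $|\nabla\Gamma_{ij}|^2=\alpha^2(V^2)_{ij}$.

We use two tools. The first is integration by parts:

$$\mathbb E[s_kh]=\tfrac12\mathbb E[(1-s_k^2)\partial_kh]. \tag{11}$$

The second is the inequality of Pisier (1986, Theorem 2.2). For independent standard Gaussian vectors $g,g'$, smooth Lipschitz $f$ and convex $\Psi$, it states that

$$\mathbb E\Psi(f(g)-\mathbb Ef(g))\le\mathbb E\Psi\big(\tfrac\pi2\nabla f(g)^\top g'\big).$$

Write $s_k=2\Phi(g_k)-1$, where $\Phi$ is the normal distribution function. This map is $\sqrt{2/\pi}$-Lipschitz. For smooth $h(s)$, we obtain

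$$\mathrm{Var}\,h\le2\mathbb E|\nabla h|^2,\qquad\mathbb E(h-\mathbb Eh)^4\le12\mathbb E|\nabla h|^4,\qquad\mathbb Ee^{h-\mathbb Eh}\le\mathbb Ee^{|\nabla h|^2}. \tag{12}$$

*Means of $D$ and $Q$.* By (11),

$$\|\mathbb E\Gamma-\widetilde O\|_F^2=\alpha^2\|\mathbb E[S\Gamma]\|_F^2\le\tfrac{\alpha^4}4\,\mathbb E\sum_{i,j}\Gamma_{ii}^2\Gamma_{ij}^2\le\alpha^4\mathbb ED. \tag{13}$$

Since $\widetilde O$ has zero diagonal, (13) and the variance bound in (12) give $\mathbb ED\le\alpha^4\mathbb ED+2\alpha^2\mathbb EQ$. Hence $\mathbb ED\le3\alpha^2\mathbb EQ$.

Next, split $\Gamma$ into $\widetilde O$, $\mathbb E\Gamma-\widetilde O$ and $\Gamma-\mathbb E\Gamma$. The entries of the second matrix are at most $2\alpha\le1$ in absolute value. Using (12), (13) and $\|V^2\|_F^2\le16Q$, we obtain

$$\mathbb EQ\le27\big(Q_0+\alpha^4\mathbb ED+12\alpha^4\mathbb E\|V^2\|_F^2\big)\le27Q_0+27\cdot193\,\alpha^4\,\mathbb EQ .$$

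For every $\alpha\le1/20$, this implies $\mathbb EQ\le28Q_0$, and so $\mathbb ED\le84\alpha^2Q_0$.

*Mean of $F$.* By (11), $\partial_\alpha\mathbb EF\le\frac\alpha4\mathbb ED\le21\alpha^3Q_0$. Since $F=0$ at $\alpha=0$, integration gives $\mathbb EF\le6\alpha^4Q_0$.

*Fluctuation of $F$.* Put $u=\alpha^2/4$, so that $|\nabla F|^2=uD$. By (12), $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{uD}$.

Moreover, $\nabla D=2\alpha V(\Gamma_{kk})_k$, so $|\nabla D|^2\le64\alpha^2D$. Since $64\alpha^2u\le1/2$, another application of (12) gives

$$\mathbb Ee^{uD}\le e^{u\mathbb ED}\,\mathbb Ee^{64\alpha^2u^2D}\le e^{u\mathbb ED}(\mathbb Ee^{uD})^{1/2}.$$

Thus $\log\mathbb Ee^{uD}\le2u\mathbb ED\le42\alpha^4Q_0$. Altogether,

$$\log\psi(O)\le48\alpha^4Q_0=96\kappa^2\Theta(O).\qquad∎$$

### C.6 Proof of Lemma 7

Changing the sign of a row does not affect $\Theta$, so we may work on $\mathbb{SO}(n)$. With the Hilbert–Schmidt metric, this group satisfies the log-Sobolev inequality

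$$\mathrm{Ent}(f^2)\le\tfrac8{n-2}\mathbb E|\nabla f|^2$$

(Meckes, 2019, Theorem 5.16). We have $|\nabla\Theta|^2\le16\sum_{i,j}O_{ij}^6\le16\Theta$ and $\mathbb E\Theta=3n/(n+2)\le3$.

Let $\varphi(u)=\log\mathbb Ee^{u\Theta}$. Taking $f=e^{u\Theta/2}$ gives

$$(\varphi(u)/u)'\le\frac{32}{n-2}\varphi'(u).$$

Integration from zero yields $\varphi(u)/u\le3+32\varphi(u)/(n-2)$. For $u\le(n-2)/64$, this implies $\varphi(u)\le6u$. ∎
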